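# A Polynomial Bound on Checking Test Complexity for Almost All Functions of De Morgan Formula Size at Most $n^{1.01}$

Claude

*Autonomous unpublished manuscript*

***Abstract*—A checking test for a Boolean function in a given class is a set of input vectors that separates it from every other member of the class. Short tests are known for read-once functions depending on all their variables. When variables may be repeated, a test may need all $2^n$ vectors. We show that, up to slightly superlinear formula size, hard functions are rare. For every $s\le n^{1.01}$, almost all $n$-variable functions expressible over $\{\wedge,\vee,\neg\}$ with at most $s$ leaves have a checking test of polynomial length with respect to this whole class. Moreover, one deterministic polynomial-time algorithm, using membership queries only, finds a formula of minimum size for almost all of them. Depth and repetition of variables are not otherwise restricted, and the distribution is uniform on functions.**

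***Keywords*—checking test, Boolean formula, cotree, teaching, exact identification, membership query.**

## I. Introduction

Suppose a black box computes a function from a known class $\mathcal C$, and we are told that this function is $f$. A *checking test* for $f$ is a set of input vectors such that every other member of $\mathcal C$ disagrees with $f$ on at least one of them. The smallest *length* (cardinality) of such a set is the *checking test complexity* of $f$.

Zubkov, Chistikov and Voronenko [16] showed that a typical object can be much easier to check than the hardest one. Almost all cographs, and almost all read-once functions over $\{\vee,\oplus\}$, have tests of length $O(n\log n)$, whereas the worst case is quadratic. Their argument relies on a bijection between the objects and their trees.

We ask whether the phenomenon survives without the read-once condition. Let $L(f)$ be the smallest number of leaves in a formula for $f$ over $\{\wedge,\vee,\neg\}$, with $L(0)=L(1)=0$, and put
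$$\mathcal F(n,s)=\{f\colon\{0,1\}^n\to\{0,1\}\mid L(f)\le s\}.$$
Here the worst case is exponential. Suppose $L(f)\le s-t$ with $1\le t\le n$, and let $c$ be a conjunction of literals of all of $x_1,\dots,x_t$. One of $f\vee c$ and $f\wedge\bar c$ differs from $f$, and does so only where $c=1$. Hence $f$ needs $2^t$ vectors. For $s\ge2n$, even $x_1\vee\dots\vee x_n$ needs its entire truth table.

*Theorem 1:* There is an absolute constant $C$ such that, for $1\le s\le n^{1.01}$, all but an $O(n^{-0.003})$ fraction of the functions in $\mathcal F(n,s)$ have checking test complexity at most $n^C$ with respect to $\mathcal F(n,s)$.

In fact, the hint is almost never needed. Recall that a *membership query* asks for the value of the unknown function on one vector.

*Theorem 2:* There is a deterministic algorithm with membership queries, running in time polynomial in $n$, with the following property. For $1\le s\le n^{1.01}$ and all but an $O(n^{-0.003})$ fraction of $f\in\mathcal F(n,s)$, it outputs a formula for $f$ with exactly $L(f)$ leaves.

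There are two obstacles. First, a uniformly random function from $\mathcal F(n,s)$ is not obtained by drawing a random formula, since formulae can be redundant and minimal ones need not be unique. Section III shows that the relevant distribution on trees can nevertheless be compared locally with a branching process. Second, a deep leaf may affect the output on an exponentially small fraction of inputs. Section IV reaches such leaves by descending the tree and reconstructing a small cograph at each node.

## II. Preliminaries and related results

A *tree* is rooted and ordered, and each of its internal nodes has at least two children. Its *size* $|T|$ is the number of leaves. A *formula* is a tree with literals at the leaves and gates $\wedge,\vee$ alternating along every path, that is, a cotree labelled with literals. Every formula over $\{\wedge,\vee,\neg\}$ can be put in this form without changing its size. Formulae are *isomorphic* if they differ only in the order of children. We write $F_v$ for the subformula at a node $v$. A *collision* is a pair of leaves carrying the same variable.

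For a set $S$ of leaves, the *induced* formula $F[S]$ is obtained by deleting the other leaves, suppressing nodes with one child and merging adjacent equal gates. Substituting constants for some leaves yields a constant or an induced formula.

A read-once formula depends on all its variables and is determined up to isomorphism by its function [10]. It can be built in polynomial time from its literals and its cograph, which records the gate at the lowest common ancestor of every two leaves [5].

The *controlling* value is $0$ for $\wedge$ and $1$ for $\vee$. The other value is *neutral*. A formula is *minimal* if no equivalent formula is smaller. In a minimal formula, no two siblings compute the same function. Also, the variable of a leaf does not occur elsewhere below the parent of that leaf, since the other occurrence could be replaced by a constant.

All paths go downwards. The *side nodes* of a path $u_0,\dots,u_t$ of length $t$ are the children of $u_0,\dots,u_{t-1}$ that are off the path. A set of leaves *forces* a node $u$ to $b$ if giving them the value $b$ makes $u$ equal to $b$, whatever the other leaves hold. The *cost* of $u$ is the least $k$ such that each of the two values can be forced by at most $k$ leaves. It depends only on the tree. An inclusion-minimal forcing set of $k$ leaves lies within distance $2k$ of $u$, because every second node on the way to any of these leaves needs all its children forced.

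Put $w(T)=\prod_v1/(\deg v)!$, where $\deg v$ is the number of children, and let $Y(x)=\sum_Tw(T)x^{|T|}=\sum_ic_ix^i$. This is the exponential generating function of labelled hierarchies. With $\phi(y)=e^y-1-y$, it is classical [6] that
$$Y=x+\phi(Y),\qquad c_i=\Theta(\rho^{-i}i^{-3/2}),\qquad Y(\rho)=\ln2,\tag{1}$$
where $\rho=2\ln2-1\approx0.386$. Trees other than the single leaf contribute $\gamma=1-\ln2\approx0.307$ to $Y(\rho)$.

Checking tests are the teaching sequences of Goldman and Kearns [7]. For read-once functions depending on all their variables, over gates of arity at most $l$, Chistikov [4] proved the bound $O(n^l)$ using Voronenko's relevance hypercubes [15]. Our use of projections onto a few variables comes from that method.

The closest average-case results concern shallow representations. Balbach [3] treated decision lists and 2-term DNF. Lee, Servedio and Wan [11] proved that DNF with at most $s$ terms have average teaching dimension $O(ns)$ for $s\le2^{\Theta(n)}$. Savický and Woods [13] estimated the number of functions computed by formulae of a given size.

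Angluin, Hellerstein and Karpinski [1] identified monotone read-once formulae with membership queries, and general read-once formulae with the help of equivalence queries. Learning unrestricted formulae with membership queries is hard under cryptographic assumptions [2]. Efficient algorithms are known for random decision trees of logarithmic depth [9], random DNF [14] and random arithmetic formulae [8]. In those models the representation is drawn at random, while we count each function once.

## III. A combinatorial argument on minimal formulae

We first define good formulae. We then give formulae masses that compensate for multiple representations, and prove that good formulae carry almost all of the mass. Throughout, $n$ is sufficiently large, $2\le s\le n^{1.01}$, and
$$m=\lceil n^{0.07}\rceil,\qquad D=\lceil\log^2n\rceil,\qquad d_0=\lfloor\sqrt n\rfloor.$$

A node, or its subtree, is *small* if the subtree has at most $m$ leaves, and *large* otherwise. A *block* is a maximal small subtree, possibly a single leaf. The *zone* of a small node consists of all its leaves. The zone of a large node consists of its leaves within distance $D$. A formula is *$K$-good* if the following hold.

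- **(G1)** For every path of length $t\ge0$, the costs of its side nodes and of its last node sum to at most $K(t+\log n)$.
- **(G2)** Every block is minimal, and the variable of a leaf never occurs elsewhere below the parent of that leaf.
- **(G3)** The zone of a large node contains no collision.
- **(G4)** For any node $v$, take the zones of $v$ and of the side nodes of the path from the root to $v$. Each of these zones meets at most one of the collisions contained in their union.

The *multiplicity* of a minimal block is the number of non-isomorphic minimal formulae with the same function and root gate. Replacing the block by one of them is an *exchange*. The *mass* of a formula with tree $T$ satisfying (G2) is $w(T)$ divided by the product of the multiplicities of its blocks. Other formulae have mass zero.

*Lemma 1:* The formulae obtained by exchanges and isomorphisms from a formula $F$ satisfying (G2) have total mass at most $1$. Equality holds if $F$ is minimal.

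*Proof:* The number of isomorphism classes is at most the product of the multiplicities, and a class with tree $T$ has at most $1/w(T)$ members. If $F$ is minimal, so are all these formulae. Siblings then compute different functions, so both counts are exact. ■

The *guards* of a block $U$ are the leaves among the side nodes of the path from the root to $U$. If $U$ is itself a leaf, its right siblings are not counted. Let $d(U)$ be the number of guards. Condition (G2) says precisely that each block is minimal and avoids the variables of its guards. These variables are then distinct.

For a small tree $U$, consider the labellings by literals of $n-d$ given variables that make it minimal. Let $p(U,d)$ be the sum of their reciprocal multiplicities, divided by $(2n)^{|U|}$. By duality, the root gate does not matter. The total mass of the formulae with a given tree $T$ of size $s$ is
$$2(2n)^sw(T)\prod_Up(U,d(U)).$$
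The function $p$ is non-increasing in $d$, and for $d\le d_0$,
$$\Bigl(1-\frac{d+m}n\Bigr)^{|U|}\le p(U,d)\le\Bigl(1-\frac dn\Bigr)^{|U|},\tag{2}$$
$$e^{-2|U|/n}\le\frac{p(U,d+1)}{p(U,d)}\le e^{-|U|/(2n)}.\tag{3}$$
Indeed, read-once labellings are minimal and have multiplicity one, which gives (2). By symmetry, the ratio in (3) is the weighted mean of $1-i/(n-d)$, where $i\le|U|$ is the number of variables used. Labellings with $i=|U|$ carry at least half of the weight, which gives (3).

It is convenient to truncate the number of guards. Define
$$\pi(T)=\prod_Up\bigl(U,\min\{d(U),d_0\}\bigr),\qquad Z_i=\rho^i\sum_{|T|=i}w(T)\pi(T).$$
A block $U$ contributes to $\pi$ a factor between $e^{-3|U|/\sqrt n}$ and $1$. A small tree has $\pi\ge e^{-2m^2/n}$.

A *pattern* $P$ is a tree whose terminal nodes are divided into $\ell$ leaves and $j$ *holes*. Put $N(P)=\ell+j$ and $\omega(P)=w(P)\rho^\ell\gamma^j$. Filling the holes with trees of size at least two gives a tree $P[T_1,\dots,T_j]$. Let $g_i$ be the number of leaves of $P$ among the side nodes of the path from the root to hole $i$. Then
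$$\exp\Bigl(-O\Bigl(\frac{\ell+jm}{\sqrt n}\Bigr)-\frac2n\sum_ig_i|T_i|\Bigr)\le\frac{\pi(P[T_1,\dots,T_j])}{\prod_i\pi(T_i)}\le e^{2jm^2/n}.\tag{4}$$
To see this, note that the blocks of a large $T_i$ remain blocks and gain $g_i$ guards, so (3) applies. All other blocks together have at most $\ell+jm$ leaves.

*Lemma 2:* For $2\le i\le i+t=O(n^2)$,
$$e^{-O((1+tn^{-2/3})\log n)}\le Z_{i+t}/Z_i\le e^{O(\log n+t/\sqrt n)}.$$
In particular, $Z_s\ge e^{-O(n^{0.35})}$.

*Proof:* For the upper bound, let $|T|=i+t$ and take a lowest node with at least $t+2$ leaves below it. Take the shortest initial run of its children that has at least $t+2$ leaves. These children, under a common root, form a tree $M$ of size $k\in[t+2,2t+2]$. Replace the run by one hole, or replace the node itself if the run contains all its children. Call the resulting pattern $Q$.

The pair $(Q,M)$ arises from at most two trees $T$, and $w(T)\le(i+t)w(Q)w(M)$. Let $M'$ be any tree of size $k-t$. The blocks of $Q[M']$ disjoint from $M'$ are blocks of $T$ and have no more guards than in $T$. Hence $\pi(T)\le e^{O(1+t/\sqrt n)}\pi(Q[M'])$. Average over $M'$ with weights $w(M')$, and sum over $Q$, $M$ and $k$. A tree of size $i$ has at most $i$ representations $Q[M']$, and $c_k\rho^k=O(c_{k-t}\rho^{k-t})$ by (1). The upper bound follows.

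For the lower bound, let $g(a)$ count the leaves among the side nodes of the path from the root to a leaf $a$. By (2), $\pi(T)\ge\exp(-2\sum_a(g(a)+m)/n)$. One step of a path has generating function $e^Y-1$, or $xe^Y$ if a side leaf is marked. Since $Y'=1/(2-e^Y)$,
$$\sum_Tw(T)x^{|T|}\sum_ag(a)=x^2e^Y(Y')^2.$$
By (1), this series has coefficients $O(\rho^{-i})$. So the $w$-weighted mean of $\sum_ag(a)$ over trees of size $i$ is $O(i^{3/2})$. Jensen's inequality gives $Z_i=\Omega(i^{-3/2})$ for $2\le i\le n^{2/3}$.

Joining two trees under a new root gives $Z_{i+i'}=\Omega(Z_iZ_{i'})$ by (4). For $t\ge2$, split $t$ into $O(1+tn^{-2/3})$ parts lying in $[2,n^{2/3}]$. For $t=1$, pass to $i+2$ and use the upper bound. ■

We compare our trees with the following branching process. *Expanding* an internal node gives it $k\ge2$ children with probability $(\ln2)^k/(k!\,\gamma)$. Each child is independently a leaf with probability $\rho/\ln2$, and internal otherwise. The mean number of internal children is $1$. If unexpanded internal nodes are regarded as holes, each possible outcome $P$ of a deterministic expansion rule has probability $\omega(P)/\gamma$.

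Let $\mathbf T$ be a random tree of size $s$, with probabilities proportional to $w\pi$. A pattern $P$ *occurs* at a node if the subtree there has the form $P[T_1,\dots,T_j]$. The *load* of the occurrence is $\sum_i\min\{1,|T_i|/n\}$. It never exceeds $n^{0.01}$.

*Lemma 3:* Let $P$ have $\ell$ leaves, $j$ holes and $N=\ell+j\ge2$ terminals.

(a) For $\Lambda\ge\log n$, the probability that $P$ occurs in $\mathbf T$ with load at most $\Lambda$ is at most $\omega(P)\exp(O(\Lambda+N^{0.9}\Lambda^{0.1}))$.

(b) Let $j=0$, $\ell>m$ and $d\le d_0$. The probability that $P$ occurs at a node whose path from the root has at least $d$ side leaves is at most $\omega(P)\exp(-d\ell/n+O((1+\ell n^{-2/3})\log n))$.

(c) Consider the event that no block has more than $d_0$ guards, and $P$ has an occurrence in which the holes having a leaf as a sibling receive at least $\Lambda n$ leaves in total. Its probability is at most $w(P)\exp(-\Lambda/2+O(N+\log n))$.

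*Proof:* We may assume $N\le s$. Given an occurrence in $T$, replace the subtree at that node by a two-leaf tree, obtaining $T_0$. The sizes of $T_0,\dots,T_j$ sum to $s'=s+2-\ell$. All blocks of $T_0$ but one are blocks of $T$ with the same guards. As in (4), this gives $\pi(T)\le2e^{2jm^2/n}\prod_{i=0}^j\pi(T_i)$. These trees and a position in $T_0$ determine $T$. Each probability is therefore at most
$$O(s)\,e^{2jm^2/n}\,w(P)\rho^\ell\,\frac{\Sigma}{Z_s},\qquad\Sigma=\sum\prod_{i=0}^j\rho^{|T_i|}w(T_i)\pi(T_i),\tag{5}$$
where the sum runs over the tuples allowed by the event.

Attaching $T_0,\dots,T_j$ to the terminals of a fixed binary tree gives $\Sigma\le e^{O(j)}Z_{s'}$ by (4). In (b), the blocks of $P$ supply an extra factor $(1-d/n)^\ell$ by (2). In (c), every large $T_i$ with a leaf sibling supplies an extra factor $e^{-|T_i|/(2n)}$ by (3), and the small ones hold at most $jm$ leaves. Lemma 2 now yields (b) and (c).

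For (a) we need a richer way of attaching the trees. Put $q=1+\lfloor(j/\Lambda)^{1/4}\rfloor$. Run the branching process for $q^2$ expansions in depth-first order. Call an outcome a *gadget* if it has exactly $q$ holes and at most $Bq^2$ leaves, where $B$ is a large constant.

The number of unexpanded internal nodes starts at $1$ and performs an aperiodic random walk with mean zero and finite variance. By the local limit theorem, $q^2$ steps sum to $q-1$ with probability $\Omega(1/q)$. Some cyclic shift of any such sequence has all partial sums non-negative. The number of leaves is a sum of $q^2$ independent variables with an exponential moment. So, for large $B$, a gadget arises with probability $\Omega(q^{-3})$. Writing $\ell(G)$ for the number of leaves of a gadget $G$, we obtain
$$\sum_Gw(G)\rho^{\ell(G)}=\Omega(q^{-3}\gamma^{-q}).$$

Fix the set of indices $i\ge1$ with $|T_i|\ge n$. It has at most $\Lambda$ elements, so there are at most $(e(1+j/\Lambda))^\Lambda$ choices. The other trees among $T_1,\dots,T_j$ have total size at most $\Lambda n$. Divide them into groups of $q$, leaving fewer than $q$ over, and put each group into the holes of an arbitrary gadget. Attach the resulting trees, together with $T_0$ and all unused $T_i$, to a fixed binary tree.

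This construction is injective, since repeating the $q^2$ expansions recovers each gadget. It adds $\lambda=O(qj)$ leaves. The grouped trees gain $O(q^2)$ guards and the others gain none. By (4),
$$\Sigma\le\gamma^j\exp\Bigl(O\Bigl(\Lambda\log\bigl(2+\tfrac j\Lambda\bigr)+\tfrac jq\log2q+q^2\Lambda+\tfrac{(q+m)j}{\sqrt n}\Bigr)\Bigr)\sum_{\lambda=O(qj)}Z_{s'+\lambda}.$$
The first three terms in the exponent are $O(\Lambda+N^{0.9}\Lambda^{0.1})$. The fourth term, the term $jm^2/n$ in (5), and the exponents supplied by Lemma 2 are all $O(\log n+Nn^{-0.2})$. Since $N\le n^{1.01}$, this is $O(\Lambda+N^{0.9})$. ■

Below, *with high probability* means with probability $1-O(1/n)$. We use one counting rule repeatedly. If the side nodes and the last node of a path of length $t$ are each filled with objects of total weight $V$, then the resulting structures have total weight
$$V(e^V-1)^t.\tag{6}$$

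*Lemma 4:* With high probability:

(i) $\mathbf T$ has $O(n^{0.975})$ large nodes;

(ii) every node has at most $n^{0.011}$ leaves within distance $D$ below it;

(iii) every path has $O(n^{0.34})$ side nodes.

*Proof:* (i) Let $x=\rho(1-1/m)$, and let $Y_0$ be the contribution of small trees to $Y(x)$. By (1), $W_0=\ln2-Y_0=O(m^{-1/2})$. Put $\tau=(\rho-x)/W_0=\Omega(m^{-1/2})$, and give every large node an extra weight $e^\tau$. The total weight of large trees is the limit of the iteration
$$W\mapsto e^\tau\bigl(\phi(Y_0+W)-Y_0+x\bigr)$$
started at $0$. This increasing map sends $W_0$ to $e^\tau(1-\tau)W_0\le W_0$, so the limit is below $1$. The probability of having at least $k\ge1$ large nodes is thus at most $Z_s^{-1}e^{2s/m-\tau k}$. Take $k$ to be a large multiple of $n^{0.975}$.

(ii) Let $\tau=1/(8D^2)$. Write $\ln2+\delta_i$ for the sum of $\omega(P)e^{\tau N(P)}$ over all patterns obtained by cutting a tree at depth $i$. Then $\delta_0\le\tau$, and as long as $\delta_i\le1$,
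$$\delta_{i+1}=\rho e^\tau+\phi(\ln2+\delta_i)-\ln2\le\tau+\delta_i+2\delta_i^2.$$
By induction, $\delta_i\le2(i+1)\tau$ for $i\le D$. So the patterns cut at depth $D$ that have $N$ terminals have total $\omega$-weight at most $e^{-\tau N}$. Apply Lemma 3(a) with $\Lambda=n^{0.01}$ and sum over $N>n^{0.011}$.

(iii) A *path pattern* consists of a path whose side nodes and last node are terminals. Apply (6) with weight $\rho/4$ for a leaf and $0.4$ for a hole. Then $V<1/2$, so path patterns of length $t$ satisfy
$$\sum_P\omega(P)\,4^{-\ell}(0.4/\gamma)^j\le0.65^t.$$
Hence those with $N$ terminals and $\ell\le t/10$ have total $\omega$-weight $e^{-\Omega(N)}$. Put $d=\lceil n^{0.34}\rceil$. By Lemma 3(a), with high probability every path of length $10d$ has at least $d$ side leaves.

Let $x=\rho e^{-d/(2n)}$. By (1), $\ln2-Y(x)=\Omega(n^{-0.33})$. By Lemma 3(b) and (6), a subtree of height at least $d$ occurs below $d$ side leaves with probability at most
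$$n^{O(1)}(e^{Y(x)}-1)^d\le n^{O(1)}e^{-\Omega(n^{0.01})}.$$
So the height of $\mathbf T$ is at most $11d$ with high probability.

Finally, (6) with $V=e\ln2$ shows that path patterns of length $t$ with $N$ terminals have total $\omega$-weight at most $e^{O(t+1)-N}$. Lemma 3(a) then gives $N=O(d)$ for all $t\le11d$. ■

The next lemma needs more care. An error of $n^{0.01}$ in place of $\log n$ would not give a polynomial algorithm.

*Lemma 5:* For an absolute constant $K$, the tree $\mathbf T$ satisfies (G1) with high probability.

*Proof:* To *open* an internal node, expand it and all its internal children. Then open the first child of each of these children, unless it is a leaf. This reveals leaves forcing the node to the neutral value of its gate. To *explore* an internal node, open it, and also open its first child if that is internal. This reveals forcing sets for both values.

In the branching process, an opening makes on average $\gamma/\ln2<1$ recursive calls. The number of nodes revealed by one call has an exponential moment. Hence so does the total number revealed by an opening and, by the Cauchy–Schwarz inequality, by an exploration.

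The *cost pattern* of a path is obtained by exploring its internal side nodes, and its last node if that is internal. Its number of terminals bounds the sum in (G1). By (6), for some constant $\tau>0$, the cost patterns of paths of length $t$ satisfy
$$\sum_P\omega(P)e^{\tau N(P)}\le e^{O(t+1)}.\tag{7}$$
By (7) and Lemma 3(a), it suffices to show that, with high probability, the cost pattern of every path has load $O(t+\log n)$, where $t$ is the length of the path.

Call a subtree a *piece* if its root has a leaf as a child and no proper ancestor does. Contracting every piece to a leaf gives the *core* of $\mathbf T$. Trees with $r$ pieces contribute at most $c_r\gamma^r\le(\gamma/\rho)^r$ to $Z_s$. By Lemma 2, $r\le n^{0.4}$ with high probability.

For such $r$, inequality (4) shows that $\pi(\mathbf T)$ is within a constant factor of the product of the values of $\pi$ on the pieces. Given $r$, a particular core $Q$ therefore has probability $O(w(Q)/c_r)$. The decomposition leading to (5), now without $\pi$ and with $\Sigma\le\gamma^{j+1}$, shows that a pattern $P$ occurs in the core with probability at most $n^{O(1)}\omega(P)$. By (7), with high probability:

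(A) every path of length $t$ in the core has a cost pattern, taken in the core, with $O(t+\log n)$ terminals.

Next take a pattern with $N\ge1$ terminals occurring in the core, and expand the roots of the pieces at its leaves. Every new hole has a leaf as a sibling. Because of the factors $1/(\deg v)!$, the patterns $P$ obtainable in this way satisfy $\sum_Pw(P)e^{aN(P)}\le e^{O(N)}$ for every constant $a$. By Lemmas 3(c) and 4(iii), with high probability:

(B) the pieces at the leaves of any occurrence in the core of a pattern with $N$ terminals have total size $O(n(N+\log n))$.

Now take a path of length $t$ in $\mathbf T$. If it lies within a piece, (B) with $N=1$ bounds the load of its cost pattern. Otherwise, the part of its cost pattern lying in the core is the cost pattern of a core path of length at most $t$. The holes of this part contribute $O(t+\log n)$ to the load by (A). All other holes lie inside the pieces at its leaves, and contribute $O(t+\log n)$ by (B). ■

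*Theorem 3:* There is an absolute constant $K$ such that, for $2\le s\le n^{1.01}$, the formulae of size $s$ that are not $K$-good carry an $O(n^{-0.003})$ fraction of the mass of all formulae of size $s$.

*Proof:* Draw a formula with probability proportional to its mass. Truncating the number of guards only increased the weights of trees, and it did not affect trees satisfying Lemma 4(iii). So the conclusions of Lemmas 4 and 5 hold for the tree of our formula with high probability. Fix such a tree.

The blocks can be labelled one at a time, with guards preceding the blocks they guard. By (2), the conditional distribution of each block has density at most $2$ with respect to uniform labelling. Hence a given pair of leaves collides with probability $O(1/n)$, and two distinct pairs both collide with probability $O(1/n^2)$.

By Lemma 4, condition (G3) fails with probability $O(n^{0.975+0.022-1})=O(n^{-0.003})$.

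A failure of (G4) gives two collisions within the zones of at most three nodes. A deepest one of these has the others as side nodes of its path from the root. There are $O(sn^{0.68})$ choices of nodes and $O(m^4)$ choices of pairs. The probability is therefore $O(sn^{0.68}m^4/n^2)=O(n^{-0.03})$. ■

## IV. Upper bounds on identification and checking test complexity

Fix a constant $K\ge1$, and let $F$ be a $K$-good formula of size at most $n^{1.01}$ computing $f$. Put $h=\lceil2K\log n\rceil$. By (G1), every node has $O(\log n)$ children and can be forced to either value by leaves within distance $h$.

Our algorithm visits the nodes of $F$ from the root downwards. A *key* of a non-root node $u$ is a set of leaves in its zone, with distinct variables, that forces $u$ to the neutral value of its parent. We identify a key with the corresponding partial assignment. On reaching a node $v$, the algorithm knows keys for all side nodes of the path to $v$: one key for a leaf, and two keys with no common leaf for an internal node.

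For each variable $y$, it tries to select one key per side node so that the selected keys share no variables and avoid $y$. This is an instance of 2-satisfiability. If there is a solution, it picks one and calls the union $\sigma$ of the selected keys an *isolating assignment*. Then $f|_\sigma=F_v|_\sigma$. At the root, $\sigma$ is empty.

*Lemma 6:* Every isolating assignment fixes at most one variable of the zone of $v$, and some isolating assignment fixes none.

*Proof:* By (G4), at most one variable of this zone appears in the zones of the side nodes. Let $y$ be this variable, or any variable of the zone of $v$ if there is none. It suffices to show that the instance for $y$ is satisfiable.

Consider a collision among these zones that is not contained in the zone of $v$. By (G2), one of its leaves lies in the zone of an internal side node. Let that node select a key omitting this leaf. By (G4), no node receives two such requests. The remaining keys can be selected arbitrarily. ■

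We use the following theorem of Naor and Naor [12]. For $k=O(\log n)$ and $\varepsilon\ge n^{-O(1)}$, one can construct in polynomial time a multiset $\Gamma\subseteq\{0,1\}^n$ whose projection onto any $k$ coordinates is within variation distance $\varepsilon$ of uniform. Depths below are measured from $v$.

*Lemma 7:* For every $R$ with $\log n\le R=O(\log n)$, there is $R'$ with $R\le R'=O(\log n)$ such that the algorithm can compute in polynomial time a list of functions, each of at most eight variables, with the following properties.

(i) Let $S$ be a non-empty set of at most eight leaves of depth at most $R$. If every collision within depth $R+h$ is contained in $S$, then the function of $F_v[S]$ is listed.

(ii) Every listed function is computed by some $F_v[S]$ with $S$ within depth $R'$.

*Proof:* Put $k=\lceil8K(R+\log n)\rceil$, $\theta=2^{-k-1}$ and $\varepsilon=\theta/n^2$. Choose $R'$ so that $(1-2^{-4K})^{R'/3}\le\varepsilon$. Construct $\Gamma$ for this $\varepsilon$ and a sufficiently large multiple of $\log n$ coordinates.

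Consider each isolating assignment $\sigma$ and each set $X$ of at most eight variables not fixed by it. For every $\beta\in\Gamma$, query the function of $X$ obtained from $f|_\sigma$ by fixing the remaining variables as in $\beta$. List the non-constant functions that arise for at least a $\theta$ fraction of the vectors $\beta$.

For (i), take $\sigma$ avoiding the zone of $v$, and let $X$ be the variables of $S$. By (G1), at most $k$ leaves force all nodes hanging off the paths from $v$ to $S$ to the neutral values of their parents. These leaves have depth at most $R+h$, so their variables are distinct and lie outside $X$. They receive the required values for at least a $2^{-k}-\varepsilon\ge\theta$ fraction of $\Gamma$. The function obtained is then that of $F_v[S]$.

For (ii), fix $\sigma$, $X$ and a path of length $t=\lceil R'\rceil$ from $v$. It has at least $t$ side nodes, of total cost at most $2Kt$. So at least $t/2$ of them can be forced to control their parents by at most $4K$ leaves each. These forcing sets lie in the zone of $v$.

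Discard the sets that involve a variable of $X$, a variable fixed by $\sigma$, or a variable repeated in the zone. By (G4) and Lemma 6, only $O(1)$ sets are lost. Keep $\lceil t/3\rceil$ of the rest. The fraction of $\beta\in\Gamma$ for which none of them receives its required values is at most $2\varepsilon$.

There are at most $n^{1.01}$ such paths. Hence, outside a fraction smaller than $\theta$, every leaf deeper than $R'$ lies below a node that has become constant. This proves (ii). ■

Eight variables are enough to detect a collision.

*Lemma 8:* Let $A$ be a minimal formula with exactly one collision $\{a_1,a_2\}$. One can choose at most six side nodes of the paths to $a_1$ and $a_2$ with the following property. If $S$ consists of $a_1$, $a_2$ and any one leaf from each chosen subtree, then the function of $A[S]$ is not read-once.

*Proof:* Let $z$ be the repeated variable, $p_i$ the parent of $a_i$, and $r$ the lowest common ancestor of $a_1$ and $a_2$. By minimality, both $p_i$ lie strictly below $r$. On the path from $r$ to $p_i$, mark the child of $r$, the node $p_i$, and the parent of $p_i$ unless it is $r$. For each marked node choose a child that is off the path to $a_i$.

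In $A[S]$, the node $p_i$ has exactly two children, $a_i$ and a leaf $e_i$. Let $b_i$ be the value of $z$ for which $a_i$ controls $p_i$. Setting $z=b_i$ deletes both $a_i$ and $e_i$, while the other value deletes $a_i$ alone.

In a read-once formula, one value of a variable deletes only its leaf. The other value deletes exactly the subtree of its parent. If $b_1\ne b_2$, each value of $z$ makes another variable irrelevant, so our function is not read-once.

Suppose $b_1=b_2=b$. Then $p_1$ and $p_2$ are not siblings, since otherwise the distributive law would shorten $A$. We may thus assume that the marked child $u$ of $r$ above $a_1$ is not $p_1$. Let $e$ be the leaf selected at $u$.

Setting $z=b$ makes exactly the variables of $e_1$ and $e_2$ irrelevant. In a read-once formula for our function, these would be the only other leaves below the parent of $z$. So $e$ would meet $e_1$ and $e_2$ at the same gate, and this would remain true after setting $z=\bar b$. But in the unique read-once formula for that restriction, $e$ meets $e_1$ at the gate of $u$ and meets $e_2$ at the gate of $r$. These gates differ, a contradiction. ■

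*Theorem 4:* For every constant $K$, there is a deterministic polynomial-time algorithm that, given membership queries to a $K$-good formula of size at most $n^{1.01}$, outputs an equivalent formula of the same size. Moreover, two such formulae with the same function and root gate differ only by exchanges and an isomorphism.

*Proof:* Put $R_1=2h+3$ and $R_{i+1}=R_i'+h$. At a node $v$, compute the lists $\mathcal L_1,\dots,\mathcal L_4$ of Lemma 7 for $R_1,\dots,R_4$. All depths involved are $O(\log n)$, hence smaller than $D$.

*Case 1: all functions in $\mathcal L_4$ are read-once.* Then there is no collision within depth $R_3$. Otherwise, by (G2)–(G4), $F_v$ would be small and minimal with exactly one collision. The set $S$ of Lemma 8 could be chosen within depth $R_3+h\le R_4$, and its function would be listed.

The literals in $\mathcal L_1$ therefore identify a set $S$ of leaves that lies within depth $R_2$ and contains all leaves within depth $R_1$. For any two leaves of $S$, the list $\mathcal L_2$ contains exactly one function whose relevant variables are theirs. This function reveals the gate at their lowest common ancestor. We thus know the cograph on $S$ and can build $F_v[S]$.

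Every node of depth at most $R_1-h$ has a leaf of $S$ in its subtree. Hence $F_v[S]$ coincides with $F_v$ down to depth $h+2$. If $v$ is a leaf, we are done. Otherwise we know its gate and its children.

A leaf child is its own key. For an internal child $u$, take two children of $u$, and for each of them all its leaves of depth at most $h+2$. These sets are two keys of $u$. The algorithm continues at each child of $v$.

Case 1 alone identifies all read-once formulae satisfying (G1), since they are good and Case 2 never arises for them. Denote this restricted algorithm, with parameter $25K$ and a polynomial time limit, by $\mathcal A_0$.

*Case 2: some function in $\mathcal L_4$ is not read-once.* By Lemma 7(ii), the zone of $v$ contains a collision. So $F_v$ is small and minimal, with exactly one collision $\{a_1,a_2\}$, on a variable $z$. Each restriction $F_v|_{z=b}$ is read-once. It results from two successive deletions of a subtree, namely of $a_i$ or of its parent for $i=1,2$. As in Lemma 8, the two parents are not siblings if both are deleted.

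We claim that one deletion preserves (G1) with $5K$ in place of $K$. The children of any node have total cost at most $2K\log n$. So the node that loses a child can still be forced at this cost, and the cost of each ancestor grows by at most $2K\log n$. A new path corresponds to an old one with at most two more edges. At most one of its old side nodes or its last node is affected. That node either gains at most $2K\log n$ in cost or, after suppression and merging, is replaced by nodes of at most this total cost. The claim follows. Thus $\mathcal A_0$ identifies both restrictions.

For every isolating assignment $\sigma$ and every variable $z$ not fixed by it, run $\mathcal A_0$ on $f|_{\sigma,z=0}$ and $f|_{\sigma,z=1}$. Suppose it returns read-once formulae $A_0,A_1$ that avoid the fixed variables and satisfy the degree bound implied by (G1) with $25K$. Then record the *candidate* $\bar zA_0\vee zA_1$. By Lemma 6, some candidate consists of the two true restrictions of $F_v$.

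Whenever two candidates disagree on an extension of an isolating assignment, query that vector and discard the wrong one. Such a vector can be found in polynomial time. Indeed, fixing the two distinguished variables makes both candidates read-once. Equivalence then reduces to isomorphism, and a witness is found by fixing variables one at a time.

The true candidate $A$, obtained from some $\sigma$, is never discarded. Let $A'$, obtained from $\sigma'$, be another survivor. As functions, $A'=A'|_{\sigma'}=A|_{\sigma'}$. So $A'$ depends on no variable fixed by $\sigma$, and $A'=A'|_\sigma=A|_\sigma=A$. All survivors therefore compute the function of $F_v$.

It remains to find a minimal formula for it. For the true candidate, let $b$ be the value of $z$ that makes $a_2$ neutral. Then $F_v$ is obtained from $A_b$ by undoing two deletions. One restores a literal of $z$. The other restores a literal of $z$, possibly joined by a gate to the formula induced in $A_{1-b}$ on the variables missing from $A_b$.

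Undoing a deletion amounts to choosing a gate and a node or set of siblings. There are polynomially many choices, because degrees are $O(\log n)$. Try all of them, for all survivors and both values of $b$, and output a smallest result equivalent to the survivors. It has size $|F_v|$. The algorithm does not descend below $v$.

The algorithm visits $O(|F|)$ nodes, which proves the first assertion.

For the second, note that the run depends only on $f$. Two good formulae for $f$ thus agree, up to isomorphism, outside the subformulae treated in Case 2. Corresponding such subformulae are small, minimal and equivalent, so they have equal sizes. Their root gates agree by alternation. Hence the blocks of the two formulae correspond and differ by exchanges. ■

*Proof of Theorem 2:* Take $K$ from Theorem 3 and put $\eta=n^{-0.003}$. For $2\le i\le s$, let $G_i$ be the number of functions having a $K$-good formula of size $i$. Let $B_i$ be the number of functions with $L(f)=i$ that have no $K$-good minimal formula.

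By Lemma 1, the formulae of size $i$ that are not good have mass at least $B_i$. By Lemma 1 and Theorem 4, the good ones have mass at most $2G_i$. Theorem 3 gives $B_i=O(\eta)G_i$.

All good formulae of size at most $s$ for one function have the same size, namely that of the algorithm's output. Therefore
$$\sum_iB_i=O(\eta)\sum_iG_i\le O(\eta)\,|\mathcal F(n,s)|.$$
Literals are good, and the two constants form an $O(1/n)$ fraction of the class. On every function with a good minimal formula, the algorithm of Theorem 4 outputs a minimal formula. We stop the algorithm if it exceeds its polynomial time bound. ■

*Proof of Theorem 1:* Let $E\subseteq\mathcal F(n,s)$ be the set of functions on which the algorithm of Theorem 2 fails. For $f\notin E$, consider the vectors queried in the run on $f$. Suppose another function $g\in\mathcal F(n,s)$ agrees with $f$ on all of them. Then the run on $g$ is identical and outputs a formula for $f$. So $g\in E$, and $g$ determines $f$. Consequently, the queried vectors form a checking test for all but at most $2|E|$ functions. ■

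## V. Discussion

For formulae over $\{\wedge,\vee,\neg\}$ of size at most $n^{1.01}$, superpolynomial checking test complexity is confined to a vanishing fraction of functions. For almost every hypothesis in the class, an equivalence query can be replaced by polynomially many membership queries. The replacement is valid for every target in the class, including the exceptional ones. It can be computed in polynomial time by running the algorithm on the hypothesis.

We have not optimized the exponent $1.01$, and the constant $C$ given by the proof is large. Our bounds hold for almost all functions and do not bound the mean test length, which is the quantity studied in [11].

Two questions remain open. The first is whether Theorem 1 holds for every polynomial size. Conditions (G3) and (G4) confine the visible effect of a repeated variable to one small subformula, and for larger sizes several interacting collisions would have to be handled. The second is whether it holds over bases containing parity, where a gate need not have a controlling value.
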